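# Source Localization from the Final Snapshot of Two Interacting Independent Cascades on Random Regular Graphs Above the Kesten–Stigum Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent cascades, $A$ and $B$, start from uniformly random nodes of a random $d$-regular graph on $n$ nodes. Process $I$ crosses an edge with probability $p_I$, which changes to $q_I$ if the receiving node already carries the other process. After both have stopped, we see one snapshot through an invertible noise channel. Assume that the parameters are fixed and known, that all four probabilities are below one, that $p_A\le p_B$ and $(d-1)p_A^2>1$, and that neither cascade dies out early.

We prove a dichotomy. If the processes do not interact, no set of $o(n)$ nodes computed from the snapshot contains either source with non-vanishing probability. If they interact, however weakly and with whatever signs, a message-passing algorithm with $O(n\log n)$ operations returns a set of constant size that contains the source of $A$ with probability at least $1-\varepsilon-o(1)$. When $p_A=p_B$, the same holds for both sources.

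**Index Terms.** Independent cascade, interacting processes, diffusion source localization, confidence sets, message passing, random regular graphs.

## I. Introduction

An investigation of an epidemic or a rumor often begins after the spreading has ended. For a single independent cascade (IC) with symmetric transmission probabilities, this is too late. Every infected node is then equally likely to be the source.

Khan, Mu, Moharrami and Subramanian [1] studied two cascades in which infection with one process changes a node's susceptibility to the other. They derived a belief-propagation (BP) algorithm, which is exact on trees, and gave a small example in which modeling the interaction identifies both sources. This raises two questions for large networks with cycles. How much information about the sources does the interaction create, and can it be extracted efficiently?

**Interaction as a Record of Time:** Consider two adjacent nodes, one ending with $A$ only and the other with $B$ only. Each made a failed attempt on the other. If the processes interact, the probability of these two failures depends on the relative timing of the two infections. The final state therefore holds faint evidence about infection times. We show that, on random regular graphs with large enough transmission probabilities, this evidence can reduce the number of candidate sources from order $n$ to a constant.

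### A. Contribution

All results assume a random regular graph, an invertible observation kernel, probabilities below one, and $p_A\le p_B$ with $(d-1)p_A^2>1$.

a) We prove that, when neither cascade dies out early, the source of $A$ has a constant-size confidence set if and only if the processes interact. Competitive, cooperative, mixed and one-way interactions are all covered. For $p_A=p_B$, both sources are localized. (Theorem 1.)

b) We construct local statistics of the final snapshot that isolate nodes infected at a single early time. The construction does not need the dynamics to be monotone. (Section IV.)

c) We give a message-passing rule that stops after $O(\log n)$ rounds and traces such a time slice back to a bounded list of sources, despite the cycles of the graph. (Section V.)

### B. Related Work

*1) Backward Inference:* Rigorous source localization began on trees with Shah and Zaman [2]. Khim and Loh [3] obtained confidence sets on regular trees. Berenbrink et al. [4] treated the IC model on trees and asked for guarantees on networks with cycles.

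The closest guarantees that we know of are due to Zhu and Ying [5], with an extension to several sources in [6]. On Erdős–Rényi graphs of at least logarithmic degree, they find the source of one cascade if it is observed within the first two thirds of its duration. They also show that no estimator works once it has covered the graph. Our snapshot is taken after the end, and our graph has bounded degree.

BP for a single process is studied in [7], [8]. Our two-process model is that of [1], with the same parameters on every edge.

*2) Forward Inference:* The spread of competing and cooperating processes is studied in [9]–[13]. These works do not address recovery of the sources.

*3) Borrowed Techniques:* The condition $(d-1)p^2>1$ is the Kesten–Stigum bound [14], which governs reconstruction on trees from very noisy data [15]. Summing over nonbacktracking paths is familiar from community detection [16]. Deleting a subtree to compute conditional probabilities is the idea of the cavity method [17].

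### C. Notation

- "With high probability" (whp) means with probability $1-o(1)$ as $n\to\infty$.
- $C$ and $c$ are positive constants that may change from line to line. They depend only on the model parameters and on $\varepsilon$. They never depend on $n$ or on the parameters $J$ and $\eta$ of Section IV.
- Appendix A lists the main symbols.

### D. Organization

Section II states the problem and the main result. Section III describes the early phase of the cascades. Section IV recovers a time slice from the final snapshot, and Section V traces it to the source. Section VI assembles the algorithm and proves the theorem. Sections VII and VIII discuss limitations and conclude. Supporting proofs are in Appendices B–D.

## II. Problem Formulation

### A. Network Model

Let $G$ be a uniformly random simple $d$-regular graph on $n$ nodes, with $d\ge3$ fixed, and put $D=d-1$. A directed edge $e=(x,y)$ has tail $x$ and head $y$. Its *forward edges* are the $D$ edges $(y,z)$ with $z\ne x$. The nonbacktracking operator is
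$$(\mathbf N\varphi)(e)=\sum_{e'\text{ forward of }e}\varphi(e').$$

### B. Diffusion Model

The sources $v_A,v_B$ are independent and uniform. Let $T_x^I$ be the time at which node $x$ acquires process $I\in\{A,B\}$, so that $T^I_{v_I}=0$.

Each directed edge has independent labels $U_e^A,U_e^B$, uniform on $[0,1]$. At time $s=T_x^I$, node $x$ makes one attempt on each neighbor $y$ that lacks $I$. If $y$ also lacks the other process at time $s$, the attempt succeeds when $U^I_{(x,y)}\le p_I$. Otherwise it succeeds when $U^I_{(x,y)}\le q_I$. A success gives $T^I_y=s+1$.

In the notation of [1], $p_A=\lambda^{A\to\emptyset}$ and $q_A=\lambda^{A\to\{B\}}$. The processes *interact* if $(q_A,q_B)\ne(p_A,p_B)$.

**Assumption 1.** $0<p_A\le p_B<1$, $\ 0\le q_A,q_B<1$, and $Dp_A^2>1$.

Write $\mu_I=Dp_I$ and $\mu=\mu_A$. Then $\sqrt D<\mu\le\mu_B<D$.

### C. Observation Model

The final state of $x$ is $X_x=\{I:T^I_x<\infty\}$. We observe $G$ and states $\widetilde X_x$, drawn independently from a common kernel given $X_x$.

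**Assumption 2.** The $4\times4$ matrix of the observation kernel is invertible.

For example, each state may be replaced by a uniformly random one with any fixed probability below one.

### D. Inference Problem and Main Result

Let $\mathcal S$ be the event that each process infects some node at time $\lfloor\sqrt{\log n}\rfloor$. It expresses that neither cascade dies out early.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*a) Suppose the processes interact. For every $\varepsilon>0$ there are a constant $K$ and a randomized algorithm, depending only on $\varepsilon$ and the model parameters, with the following property. From $(G,\widetilde X)$, it computes in $O(n\log n)$ arithmetic operations a set $\mathcal L$ of at most $K$ nodes such that*
$$\liminf_{n\to\infty}\mathbb P(v_A\in\mathcal L\mid\mathcal S)\ge1-\varepsilon .$$
*If $p_A=p_B$, the same holds for the event $\{v_A,v_B\}\subseteq\mathcal L$.*

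*b) Suppose the processes do not interact. Then every set $\mathcal L$ of $o(n)$ nodes computed from $(G,\widetilde X)$ satisfies $\mathbb P(v_I\in\mathcal L\mid\mathcal S)\to0$ for both $I$.*

## III. The Network and the Early Phase

### A. Conventions and Graph Properties

We generate $G$ by the configuration model [20]. Each node has $d$ numbered half-edges, which are paired uniformly at random. Conditioning on simplicity gives our network with a random numbering, which the algorithm can supply itself.

The graph is simple with probability bounded away from zero. On a random simple graph, the cascades begin whp as two independent supercritical branching processes. Hence $\mathbb P(G\text{ simple},\ \mathcal S)$ is bounded away from zero.

Fix $\varepsilon>0$. We say that a statement holds *typically* if
$$\mathbb P(G\text{ is simple},\ \mathcal S\text{ occurs, and the statement fails})\le O(\varepsilon)+o(1),$$
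with an absolute constant in $O(\varepsilon)$. It suffices to show that the algorithm typically succeeds.

We use the following bounded-differences inequality [20, Thm. 2.19], [21].

**(BD)** Condition on some exposed pairs and labels. Suppose a function changes by a bounded amount when one label is changed or two pairs are switched. Then whp it is within $\sqrt n\log n$ of its conditional mean.

Fix numbers $\rho,\nu$ with $\sqrt D<\rho<\nu<\mu$.

**Claim 1.** *The random simple graph satisfies a) and b) whp.*

*a) $\|\mathbf N^r\varphi\|_2\le C\rho^r\|\varphi\|_2$ for all $r$ and all $\varphi$ with mean zero.*

*b) Every subgraph with $v\le n/4$ nodes has at most $v+C_0v/\log(n/v)$ edges, where $C_0$ depends only on $d$.*

*c) The expected number of nodes whose ball of radius $j$ is not a tree is at most $CD^{2j}$.*

### B. Solitary Cascades

The *solitary cascade* of $I$ uses the same source and labels, but always the threshold $p_I$. Let $\widehat T^I_x$ be its infection times.

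Call $(x,j)$ a *meeting* if, by time $j$, each solitary cascade has infected $x$ or a neighbor of $x$. Let $\mathcal X_s$ be the set of nodes within distance $s-1-j$ of $x$ for some meeting $(x,j)$ with $j<s$.

A node with $\widehat T^I_x=s$ is *regular* if it and each of its ancestors, apart from the source, has exactly one neighbor with smaller $\widehat T^I$. It is *clean* if it is regular and outside $\mathcal X_s$. Ancestors of clean nodes are clean. The parent of a clean node is its only neighbor infected before time $s$ by either solitary cascade.

An edge is *closed* if all four of its labels exceed $\bar p=\max(p_A,p_B,q_A,q_B)$. Nothing ever crosses a closed edge. Among the half-edges of closed edges, define:

- $f(s)$, the fraction whose node has final state $\{B\}$ and $T^B=s$;
- $f_\emptyset$, the fraction whose node has final state $\emptyset$.

**Claim 2.** *In a) and b), $C$ does not depend on $\varepsilon$.*

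*a) Outside $\mathcal X_s$, the true and solitary states agree up to time $s$. Moreover, $\mathbb E|\mathcal X_s|\le C(\mu_A\mu_B)^s/n$.*

*b) A breadth-first tree of the solitary cascade of $I$ is a subtree of a Galton–Watson tree with offspring law $\mathrm{Bin}(D,p_I)$, and $\mathrm{Bin}(d,p_I)$ at the root. Let $Z^I_s$ be its generation sizes. The expected number of generation-$s$ particles that are not regular nodes is at most $C\mu_I^{2s}/n$.*

*c) There is a deterministic time $k$ with $cn\le\mu_B^k\le n$ such that typically the following hold. We have $Z^I_s\ge c\mu_I^s$ for all $s$ and $I$. At least $cn$ nodes are clean for $B$ at time $k$. At least $cn$ edges are closed, $f(k)\ge c$, and $f_\emptyset\ge c$.*

Both claims are proved in Appendix B.

## IV. Recovering a Time Slice from the Final Snapshot

In Sections IV and V, we assume that the processes interact.

### A. Probes

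A *probe* joins a node $v$, which acquires $A$ at time $s$ and ends in $\{A\}$, to a node $z$, which acquires $B$ at time $s'$ and ends in $\{B\}$. There are three types.

1. The single edge $vz$.
2. A path $v,z',z$ in which $z'$ ends in $\{A,B\}$.
3. The same path, with a further neighbor $z''$ of $z'$ that ends in $\{A\}$.

Let $w(s-s')$ be the probability that the attempts along the probe's edges produce these states. That is, $A$ passes from $v$ to $z'$ and on to $z''$, $B$ passes from $z$ to $z'$, and all other attempts fail. The function $w$ is constant on $(-\infty,-2]$ and on $[2,\infty)$.

Put $\alpha=(1-p_A)(1-q_B)$ and $\beta=(1-q_A)(1-p_B)$. Multiplying the probabilities of the individual attempts gives the following values.

| Type | $w(-\infty)$ | $w(+\infty)$ |
|---|---|---|
| 1 | $\alpha$ | $\beta$ |
| 2 | $p_Aq_B\,\alpha$ | $p_Bq_A\,\beta$ |
| 3 | $p_A(1-q_B)\,p_Aq_B\,\alpha$ | $p_A(1-p_B)\,p_Bq_A\,\beta$ |

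If $\alpha\ne\beta$, use type 1. If $\alpha=\beta$, interaction forces $q_B\ne p_B$. In that case use type 2 if $p_Aq_B\ne p_Bq_A$, and type 3 if $p_Aq_B=p_Bq_A>0$. All these choices give $w(-\infty)\ne w(+\infty)$.

What remains is the *exclusive case* $q_A=q_B=0$, $p_A=p_B$. There we use type 1, for which $w(0)=1$ and $w(\pm\infty)=1-p_A$. So $w$ is non-constant in every case.

### B. A Polynomial That Selects One Time

Define
$$R(s)=\sum_{s'}w(s-s')f(s')\in[0,1],\qquad \nabla R(s)=R(s+1)-R(s).$$

**Claim 3.** *Let $f\ge0$ be any sequence with $\sum_s f(s)\le1$ and $f(k)\ge c$.*

*a) There are $L_0$ and $c_*>0$, depending only on $w$ and $c$, such that $|\nabla R(s^*)|\ge c_*$ for some $s^*$ with $|s^*-k|\le L_0$.*

*b) For every $L$ there are $L_1$ and $\delta_1\in(0,1]$, independent of $f$, with the following property. If $s\ne s^*$, and either $w(-\infty)\ne w(+\infty)$ or $|s-s^*|\le L$, then*
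$$\max_{|i|\le L_1}|R(s+i)-R(s^*+i)|\ge\delta_1 .$$

*Proof.* We have $\nabla R=\nabla w*f$, where $\nabla w$ is nonzero and finitely supported. Its Fourier transform has finitely many zeros. Hence a summable $g$ with $\nabla w*g=0$ must vanish.

If a) failed, a pointwise limit of counterexamples, centered at $k$, would be such a $g$ with $g(0)\ge c$.

Suppose b) fails. Take counterexamples $(f_j,s_j^*,s_j)$ with $R_j(s_j+i)-R_j(s_j^*+i)\to0$ for every $i$. Along a subsequence, $f_j(s_j^*+\cdot)\to g$ and $f_j(s_j+\cdot)\to g'$ pointwise. By a), $g\ne0$. Since $\nabla w*(g-g')=0$, we have $g=g'$.

If $s_j-s_j^*$ is bounded along a subsequence, then $g$ is periodic, summable and nonzero, which is impossible. Otherwise $\Delta=w(+\infty)-w(-\infty)\ne0$, and we may assume $s_j-s_j^*\to+\infty$, the other sign being symmetric. The function $w$ differs from a step function at finitely many points, and $g=g'$. Therefore
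$$R_j(s_j)-R_j(s_j^*)=\Delta\sum_{s_j^*<s\le s_j}f_j(s)+o(1).$$
The sum has lower limit at least $\sum_{i>0}g(i)+\sum_{i\le0}g'(i)=\sum_i g(i)>0$, a contradiction. ∎

Let $\eta>0$. Call $s$ *steep* if $|\nabla R(s)|>\eta$. Since $\|\nabla w\|_1\le4$, at most $4/\eta$ times are steep.

**Claim 4.** *In the exclusive case, there is $L'$, depending on $\eta$, such that typically every steep time is within $L'$ of $k$.*

The proof is in Appendix C. Thus, in every case, each steep time $s'\neq s^*$ typically has a shift $i(s')$ that attains the bound in Claim 3b). For an integer $J$, put
$$Q(s)=\Big(\frac{\nabla R(s)}{\nabla R(s^*)}\Big)^{J}\prod_{s'\text{ steep},\ s'\ne s^*}\frac{R(s+i(s'))-R(s'+i(s'))}{R(s^*+i(s'))-R(s'+i(s'))}.$$
The product vanishes at the steep times other than $s^*$, and the first factor is small at all non-steep times. Hence
$$Q(s^*)=1,\qquad |Q(s)|\le\delta_1^{-4/\eta}(\eta/c_*)^J\quad(s\ne s^*).\tag{1}$$

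View $Q(s)$ as a polynomial in the values $R(s+i)$. The absolute values of its coefficients sum to at most $(2/c_*)^J(2/\delta_1)^{4/\eta}$. This is at most $(4/c_*)^J$ for large $J$. So the exponential cost of $Q$ does not depend on $\eta$, while its accuracy improves as $\eta$ decreases.

We choose the parameters in the following order:
$$\eta=\tfrac12c_*D^{-C_2},\qquad J\text{ large},\qquad \ell=\lceil\sqrt J\rceil,\qquad r=C_2J.\tag{2}$$
Here $C_2$ is a large integer, determined by the constants $C,c$ below, none of which depends on $\eta$ or $J$. All these parameters are independent of $n$. Finally, set
$$\tau=s^*-\ell,\qquad t=\tau-r .$$
Each of $\tau$ and $t$ has $2L_0+1$ possible values.

### C. Patterns

We now realize the monomials of $Q$ as probabilities of visible patterns.

Take a rooted tree, the *trunk*, in which the root has depth 1 and each node has at most two children. Its leaves are called *slots*. There are $J$ slots at depth $\ell$, $J$ at depth $\ell+1$, and a further $\lceil4/\eta\rceil$ at each depth $\ell+i$ with $|i|\le L_1$. Let $\ell_v$ be the depth of slot $v$.

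Attach a probe to every slot. Let $\Gamma$ consist of the trunk and the probe nodes $z',z''$. Using a path that ends in a binary tree, with the further slots on side paths, we can arrange $|\Gamma|\le CJ$ for large $J$.

For a directed edge $e$ with head $x$, embed $\Gamma$ beyond $x$ using the half-edge numbering. Its root is the head of the first forward edge of $e$. Let $\partial\Gamma$ be the set of outer neighbors of $\Gamma$ other than $x$. It contains the end $z_v$ of the probe at each slot $v$. If this neighborhood is not a tree, the functions of $e$ defined below are zero.

For a set $S$ of slots, *pattern $S$ occurs at $e$* if:

- $A\in X_x$, and every trunk node ends in $\{A\}$;
- the probes at the slots in $S$ end in their prescribed states;
- every other node of $\Gamma\cup\partial\Gamma$ ends in $\emptyset$.

Define
$$\Phi_S(e)=(1-q_B)^{-\mathbb 1[B\in X_x]}\,\mathbb 1[\text{pattern $S$ occurs at }e].$$
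This is a product of functions of single states. By Assumption 2, each factor has a bounded unbiased estimator. Their product $\widehat\Phi_S(e)$ is computable from the snapshot and is bounded by $C^J$.

Let $\chi(e)$ be the indicator that all edges touching $\Gamma$ are closed. Its probability is a constant $\pi\ge c^J$. Also let
$$h(x)=\mathbb 1[T^A_x<\infty]\cdot\begin{cases}1,&T^B_x>T^A_x,\\ (1-p_B)/(1-q_B),&T^B_x\le T^A_x.\end{cases}$$
The *cavity process* is the pair of cascades run with $\Gamma$ deleted.

**Claim 5.** *Fix $G$ and the sources. Suppose the neighborhood above is a tree that contains no source.*

*a) If $\Phi_S(e)\ne0$ or $\chi(e)=1$, all infection times outside $\Gamma$ equal those of the cavity process.*

*b) Given the labels of the edges not touching $\Gamma$, the mean of $\Phi_S(e)$ is the value, in the cavity process, of*
$$g_S(e)=\kappa_S\,h(x)\prod_{z\in\partial\Gamma}\mathbb 1[X_z\text{ is as prescribed}]\prod_{v\in S}w\big(T^A_x+\ell_v-T^B_{z_v}\big).$$
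*Here $\kappa_S\in[c^J,1]$ is a constant.*

*Proof.* Part a) is clear if $\chi(e)=1$. Suppose the pattern occurs. No node of $\partial\Gamma$ carries $A$, so $A$ enters $\Gamma$ from $x$ and never leaves. Within $\Gamma$, only nodes $z'$ carry $B$. The only neighbor of such a node that carries $B$ is the probe end $z$, so $z$ acquired $B$ first. Thus no attempt from $\Gamma$ on an outside node succeeds, and a) follows by induction on time.

It follows that the pattern occurs exactly when two conditions hold. First, the cavity process ends as prescribed at $x$ and on $\partial\Gamma$. Second, when driven by the cavity times, the attempts on edges touching $\Gamma$ have the required outcomes.

A slot $v$ then acquires $A$ at time $T_x^A+\ell_v$, so each probe in $S$ contributes the stated factor $w$. If $x$ acquires $B$, its attempt on the root of $\Gamma$ must fail. Together with the weight in $\Phi_S$, this gives $h(x)$. Every other attempt contributes $p_A$, $1-p_A$ or $1-p_B$, regardless of timing. Their product is $\kappa_S$. ∎

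If the nodes of $\partial\Gamma$ were the owners of independent uniform closed half-edges, the mean of $\pi^{-1}\chi g_S$ would be
$$\overline\Phi_S(e)=\pi^{-1}\chi(e)\,\kappa_S\,f_\emptyset^{|\partial\Gamma|-|S|}\,h(x)\prod_{v\in S}R(T^A_x+\ell_v).$$
Every monomial of $Q(T^A_x+\ell)$ appears here for some $S$. So, typically, there are random coefficients $a_S$, the same for all $e$, with $\sum_S|a_S|\le C^J$ and
$$\sum_Sa_S\overline\Phi_S(e)=\chi(e)h(x)Q(T^A_x+\ell).$$
By (1) and (2), for large $J$,
$$\Big\|\sum_Sa_S\overline\Phi_S-\xi\Big\|_\infty\le D^{-r},\qquad\text{where}\quad\xi(e)=\chi(e)\,h(x)\,\mathbb 1[T^A_x=\tau].\tag{3}$$
The function $\xi$ is the desired time slice.

### D. Controlling the Estimation Error

Call $e$ *noisy* if, for some $S$,
$$|\mathbf N^r(\widehat\Phi_S-\overline\Phi_S)(e)|>C_1^JD^{r/2},$$
where $C_1$ is a large constant.

Put $t_0=\lceil3\log_\mu\log n\rceil$. Call $e$ *exceptional* if its ball of radius $2t_0+r+|\Gamma|+3$ contains a cycle or a source. By Claim 1c), whp at most $n^{1/4}$ edges are exceptional.

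A *path-tree* of depth $t$ is a set of nonbacktracking paths of length at most $t$ from a common root, closed under taking prefixes. Its members are *particles*, and those of length $t$ are *leaves*. A particle sits on the last edge of its path.

**Proposition 1.** *Fix $K',\theta>0$, and let $J$ be large. Whp the following holds for every path-tree of depth $t$ that has at most $K'\mu^t$ particles, of which at most $\mu^t/\log^2n$ are at depth $t-t_0$. At most $\theta\mu^t$ of its leaves are noisy and not exceptional.*

*Proof.* We work on the event, which holds whp, that at least $cn$ edges are closed. Fix a node and $m$ distinct nonbacktracking paths of length $t_0$ from it, specified by half-edge numbers. We first show that
$$\mathbb P(\text{all $m$ last edges are noisy and not exceptional})\le\sigma_J^m,\tag{4}$$
where $\sigma_J\to0$ as $J\to\infty$.

On this event, the $mD^r$ copies of $\{x\}\cup\Gamma\cup\partial\Gamma$ involved are disjoint trees without sources. Split the error as
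$$\widehat\Phi_S-\overline\Phi_S=(\widehat\Phi_S-\Phi_S)+(\Phi_S-\pi^{-1}\chi g_S)+(\pi^{-1}\chi g_S-\overline\Phi_S),$$
with $g_S$ evaluated in the true process. Each of the three terms is bounded by $C^J$.

For one of the three terms, at least $m/3$ of the paths have an error above $C_1^JD^{r/2}/3$. Fix that term, those $m'\ge m/3$ paths, and a set $S$ and a sign for each path. There are at most $C^{Jm}$ such choices. We must bound the upper tail of a signed sum of $m'D^r$ variables $\Delta_i$.

*First term.* Given $G$ and the final states, the $\Delta_i$ are independent and centered.

*Second term.* Fix $G$ and the sources. Every product of distinct $\Delta_i$ has mean zero. To see this, pick one factor $\Delta_i$ and fix the labels not touching its copy of $\Gamma$. By Claim 5a), the other factors take fixed values whenever $\Delta_i\ne0$. By Claim 5, $\Delta_i$ has conditional mean zero.

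We now follow Azuma [22]. For $|\Delta|\le b$, convexity gives $e^{u\Delta}\le\cosh(ub)+(\Delta/b)\sinh(ub)$. Expanding the product of these bounds shows that
$$\mathbb E\, e^{u\sum_i\pm\Delta_i}\le\cosh(ub)^{m'D^r},$$
as for independent variables.

*Third term.* Condition on the sources, all labels, the set of closed half-edges, and the pairing of the other half-edges. This determines all infection times, as well as $f$ and $f_\emptyset$. The closed half-edges are still uniformly paired.

Expose the paths, their continuations by $r$ steps, and the copies of $\Gamma$. This determines every $\chi$. Then expose $\partial\Gamma$ for the copies with $\chi=1$, one copy at a time. If a cycle appears, stop and set the remaining $\Delta_i$ to zero. Only $o(n)$ half-edges are used, so each new partner is uniform among the closed half-edges up to total variation $o(1)$. Thus each $\Delta_i$ has conditional mean $o(1)$, and the Azuma–Hoeffding inequality applies.

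In all three cases the tail probability is at most $\exp(-m'C_1^{2J}/C^J)$. Taking $C_1$ large proves (4).

There are at most $n(\mathrm ed)^j$ path-trees of depth $t_0$ with $j$ particles, and each has at most $2^j$ subsets of leaves. Apply (4) and a union bound. For large $J$, whp every such tree has at most $\theta j/(2K')+\log n$ leaves that are noisy and not exceptional. Summing over the subtrees rooted at depth $t-t_0$ proves the proposition. ∎

Let $\bar\xi$ be the mean of $\xi$ over all directed edges, and put
$$H=\mathbf N^r(\xi-\bar\xi).$$
Let $\Psi$ be the set of functions $a_0+\sum_Sa_S\widehat\Phi_S$ whose coefficients are bounded by $C^J$ and lie on a fixed grid. We take the grid fine enough that rounding changes such a function by at most $D^{-r}$. The size of $\Psi$ does not depend on $n$.

Round the coefficients in (3), together with $a_0=-\bar\xi$. Since $\nu>\sqrt D$, a large $C_2$ gives the following. Typically, some $\psi\in\Psi$ satisfies
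$$|\mathbf N^r\psi(e)-H(e)|\le(CC_1)^JD^{r/2}+2\le\nu^r/12\tag{5}$$
for every $e$ that is not noisy.

## V. From the Time Slice to the Source

### A. The Signal at Earlier Edges

Let $\mathcal P$ be the breadth-first tree of the solitary cascade of $A$ through generation $t-1$, extended by all forward edges of that generation. It is a path-tree of depth $t$ rooted at $v_A$.

**Proposition 2.** *There is $c_1\in(0,1)$, independent of $J$, such that for large $J$, typically at least $c_1\mu^t$ leaves of $\mathcal P$ satisfy $|H|\ge\nu^r/3$.*

*Proof.* We treat each possible value of $\tau$ separately, using Markov's inequality with error probability $\varepsilon/(2L_0+1)$. Two facts are used throughout. Since $\mu^2>\mu_B$, the error in (BD) is $o(\mu^t)$. Also, $\mu_B^\tau/n\le\mu_B^{L_0-\ell}$, which is small for large $J$.

Let $\mathcal F$ record the sources, the edges at nodes infected before time $t-1$, and the labels used before time $t-1$. Consider an edge $e$ that is not exposed in $\mathcal F$ and whose tail has $T^A=t-1$. Call $e$ *pivotal* if:

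- its ball of radius $r+|\Gamma|+3$ is a tree;
- its head $y$ lacks $B$ at time $t-1$;
- the values of $\mathbf N^r\xi(e)$ for $U^A_e\le p_A$ and for $U^A_e>p_A$ differ by at least $\nu^r$.

This property does not depend on $U_e^A$.

*Step 1: Opening $e$ causes no cancellation.* Assume the first two conditions, and compare the two processes. Up to time $t+i$, they can differ only within distance $i$ of $y$. We claim that at distance exactly $i$, the only possible difference is an extra infection with $A$, at time $t+i$, in the process with $U^A_e\le p_A$.

This holds for $i=0$. A node at distance $i+1$ has the same state in both processes at time $t+i$. By induction, it receives the same attempts at that time, apart from extra attempts by $A$. This proves the claim.

Since $\tau=t+r$, every term of $\mathbf N^r\xi(e)$ is at least as large for $U^A_e\le p_A$ as for $U^A_e>p_A$.

*Step 2: Many edges are pivotal.* By Claim 2, typically at least $c\mu^\tau$ nodes are clean for $A$ at time $\tau$. Let $N_y$ be the number of generation-$\tau$ descendants of a generation-$t$ particle $y$ in the Galton–Watson tree. By Markov's inequality, typically $Z_t^A\le C\mu^t$ and $\sum_yN_y^2\le C\mu^{t+2r}$. By Cauchy–Schwarz, at least $c\mu^t$ such particles each have at least $c\mu^r$ clean descendants at time $\tau$.

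Expose the edges and labels used by the two solitary cascades before time $\tau$. This determines the clean nodes, and typically reveals at most $n/4$ nodes. Fix one of the particles $y$ just found. Expose, in turn, the copies of $\Gamma\cup\partial\Gamma$ beyond its clean descendants. Each pairing reaches an unseen node with probability at least $1/2$. So each copy has $\chi=1$ with conditional probability at least $c^J$, outside an event of probability $o(1)$.

As $\mu>\nu$ and $C_2$ is large, at least $\nu^r$ copies succeed with probability at least $1/2$. By (BD), this happens for at least $c\mu^t$ particles $y$.

Let $e$ be the tree edge into such a $y$, and suppose $e$ is not exceptional. Both its ends are clean, so $e$ is unexposed in $\mathcal F$ and $y$ lacks $B$ at time $t-1$. Each of the $\nu^r$ descendants contributes $1$ to $\mathbf N^r\xi(e)$.

Now raise $U_e^A$ above $p_A$. By regularity, each of these descendants then has $\widehat T^A>\tau$. The set $\mathcal X_\tau$ can only shrink, so each also has $T^A>\tau$ and contributes $0$. By Step 1, $e$ is pivotal.

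*Step 3: Conclusion.* Put $\xi_0=\mathbb E[\bar\xi\mid\mathcal F]$. At a pivotal edge, one of the two outcomes of $U_e^A$ gives $|\mathbf N^r(\xi-\xi_0)(e)|\ge\nu^r/2$. Hence
$$\mathbb P\big(|\mathbf N^r(\xi-\xi_0)(e)|\ge\nu^r/2\ \big|\ \mathcal F\big)\ge\min(p_A,1-p_A)\,\mathbb P(e\text{ is pivotal}\mid\mathcal F).$$

Given $\mathcal F$, both events and all values of $\xi$ depend on neighborhoods of bounded radius. So (BD) applies to the two counts of edges and to $dn\bar\xi$. With Step 2, we find that typically at least $c\mu^t$ of the edges under consideration have $|H|\ge\nu^r/3$.

Discard those with tail in $\mathcal X_{t-1}$. By Claim 2a), these are typically at most half of them when $J$ is large. Each remaining tail lies in generation $t-1$ of the breadth-first tree, and the edge to its parent is exposed in $\mathcal F$. So the remaining edges are leaves of $\mathcal P$. ∎

### B. Message Update Rule

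Let $M$ be a set of marked directed edges. Fix $c_0\in(0,1/2)$ and $\Lambda\ge1$, and put
$$\Lambda_i=\Lambda\,(1+\min(i,t-i))^2 .$$
Initialize $\mathsf m_t=\mathbb 1_M$. For $i=t-1,\dots,1$, set
$$\mathsf m_i=\min\big(\mathbf N\mathsf m_{i+1},\,\lceil\Lambda_i\mu^{t-i}\rceil\big)\cdot\mathbb 1\big[\mathbf N\mathsf m_{i+1}\ge\mu^{t-i}/\Lambda_i\big].\tag{6}$$
The *score* of a node is the sum of $\mathsf m_1$ over its outgoing edges. A node is *accepted* if its score is at least $c_0\mu^t$.

Call a path-tree of depth $t$ *balanced* if, for every $i$, it has at most $C_3\Lambda_i\mu^i$ particles at depth $i$, each with at most $2\Lambda_i\mu^{t-i}$ leaves below it. Here $C_3$ is a large constant depending only on $\mu$.

**Claim 6.** *a) Take a path-tree of depth $t$ with $N$ leaves in $M$. Let $N_y$ be the number of leaves below particle $y$. The score of the root is at least*
$$N-\sum_{i=1}^{t-1}\frac1{\Lambda_i}\sum_{y\text{ at depth }i}\big(\mu^{t-i}+\mu^{i-t}N_y^2\big).\tag{7}$$

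*b) For large $t$, every accepted node is the root of a balanced path-tree with at least $c_0\mu^t$ leaves, all in $M$.*

*Proof.* a) The update (6) is monotone, so it suffices to run it on the given tree. At a particle $y$, the incoming sum is at most $N_y$. The indicator removes at most $\mu^{t-i}/\Lambda_i$, and the minimum removes at most $N_y^2/(\Lambda_i\mu^{t-i})$. Summing these losses gives (7).

b) Give the root a demand of $\lceil c_0\mu^t\rceil\le\mu^t$. Each particle passes its demand to its children in order, giving each the smaller of its message and the remaining demand. Keep the particles with positive demand. The demand of a particle is the number of leaves below it, which proves the bound on leaves.

All kept children of a particle, except possibly one, receive their full message. At depth $i$, this is at least $\mu^{t-i}/\Lambda_i$. So the number $n_i$ of kept particles satisfies $n_i\le\Lambda_i\mu^i+n_{i-1}$. Since $\Lambda_j\le\Lambda_i(1+|i-j|)^2$, we get $n_i\le C_3\Lambda_i\mu^i$. ∎

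The next proposition shows that balanced trees with distant roots cannot share most of their leaves.

**Proposition 3.** *Given $\Lambda$ and $c_0$, there are $\sigma>0$ and $r_0$ such that the following holds for $t\ge r_0$ in every simple $d$-regular graph satisfying Claim 1b). Take $m$ balanced path-trees of depth $t$, each with at least $c_0\mu^t/2$ leaves. Suppose that $m\mu^t\le\sigma n$, and that the balls of radius $r_0$ around their roots are disjoint trees. Then their leaves end at no fewer than $mc_0\mu^t/4$ distinct nodes.*

The proof is in Appendix D.

## VI. The Algorithm and the Proof of Theorem 1

> **Algorithm 1: Source localization from the final snapshot**
>
> **Input:** $G$ and $\widetilde X$.
>
> 1. Number the edges at each node at random. Set $\mathcal L=\emptyset$.
> 2. For each $\psi\in\Psi$ and each of the $2L_0+1$ possible values of $t$:
>    - Set $M=\{e:|\mathbf N^r\psi(e)|\ge\nu^r/4\}$.
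>    - Run the updates (6).
>    - If at most $K_1$ nodes are accepted, add them to $\mathcal L$.
>
> **Output:** $\mathcal L$.

The constant $K_1$ is specified below. The output has at most $K=(2L_0+1)|\Psi|K_1$ nodes. There are boundedly many passes, and each takes $O(n\log n)$ operations.

### A. Proof of Theorem 1a)

Consider the pass with $t=s^*-\ell-r$ and with the function $\psi$ of (5). We show that it typically accepts $v_A$, and at most $K_1$ nodes in total.

*1) The source is accepted:* Put $c_0=c_1/2$. By Claim 2b) and the first two moments of a Galton–Watson process, the double sum in (7) for $\mathcal P$ has mean at most $C\mu^t/\Lambda$, for each possible $t$. Choose $\Lambda$, independently of $J$, so that typically this sum is at most $c_1\mu^t/4$.

By Markov's inequality, $\mathcal P$ typically meets the hypotheses of Proposition 1, with $K'$ independent of $J$. Apply that proposition with $\theta=c_1/8$. Together with Proposition 2 and (5), it shows that at least $3c_1\mu^t/4$ leaves of $\mathcal P$ lie in $M$. By Claim 6a), $v_A$ is accepted.

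*2) Few nodes are accepted:* Let $M_0$ consist of the exceptional edges and the edges with $|H|\ge\nu^r/6$. Typically,
$$\|\xi-\bar\xi\|_2^2\le\|\xi\|_2^2\le C(Z^A_\tau+|\mathcal X_\tau|)\le C\mu^\tau .$$
By Claim 1a), for large $J$ and $n$,
$$|M_0|\le C(\rho/\nu)^{2r}\mu^\tau+n^{1/4}\le\mu^\tau .$$

Every accepted node is the root of a balanced tree as in Claim 6b). Such a tree has at most $C\Lambda\mu^t$ particles, and at most $C_3\Lambda(1+t_0)^2\mu^{t-t_0}\le\mu^t/\log^2n$ at depth $t-t_0$. So Proposition 1 applies to all these trees at once.

By (5), a marked edge that is not noisy lies in $M_0$. Hence each tree has at least $c_0\mu^t/2$ leaves in $M_0$. Delete its other leaves.

Let $m=\lfloor4\mu^r/c_0\rfloor+1$. For large $J$, we have $m\mu^t\le5\mu^\tau/c_0\le\sigma n$. Suppose $m$ accepted nodes had balls of radius $r_0$ that were disjoint trees. Proposition 3 would then give $|M_0|\ge mc_0\mu^t/4>\mu^\tau$, a contradiction.

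By Claim 1c), typically at most $CD^{2r_0}$ nodes have a ball of radius $r_0$ that is not a tree. A greedy choice of distant nodes now bounds the number of accepted nodes by
$$K_1=m\,d^{2r_0+1}+CD^{2r_0}.$$

Thus $v_A\in\mathcal L$ typically, and rescaling $\varepsilon$ gives the first assertion. If $p_A=p_B$, run the algorithm again with the processes exchanged and take the union. ∎

### B. Proof of Theorem 1b)

Without interaction, the cascades are independent given $G$. A cascade tries each edge in at most one direction, so its final set has the law of the bond-percolation cluster of its source. The probability that the cluster of $x$ equals a given set is the same for every $x$ in that set.

Hence, given $G$ and the noiseless final state, $v_I$ is uniform on the nodes that carry $I$. Apply Claim 2b) and c) at time $\lfloor\log_{\mu_I}(\delta n)\rfloor$, with $\delta$ small. They show that typically at least $cn$ nodes carry $I$. Therefore
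$$\mathbb P(v_I\in\mathcal L,\ G\text{ simple},\ \mathcal S)\le o(n)/(cn)+O(\varepsilon)+o(1).$$
Since $\varepsilon$ is arbitrary, the result follows. ∎

## VII. Discussion

### A. Consequence for the Exact Posterior

The $K$ nodes of largest posterior probability form an optimal list of size $K$. Theorem 1a) therefore also holds for the exact posterior that the BP algorithm of [1] approximates. We make no claim about the accuracy of loopy BP itself.

### B. The Kesten–Stigum Condition

The condition $Dp_A^2>1$ makes the $\mu^r$ descendants of an early edge outweigh fluctuations of order $D^{r/2}$. We do not prove that it is necessary. By analogy with [15], it may be the exact threshold when recovery is required for every invertible kernel.

### C. The Faster Source

If $p_A<p_B$, Theorem 1a) localizes only the source of $A$. The proof measures time against the other process, which must infect order $n$ nodes in a single step. While $B$ is still spreading, the slower process has reached only $n^{1-c}$ nodes. Localizing the faster source remains open.

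### D. Size of the Constants

Our bounds on $K$ and on the constant in the running time are very large. Algorithm 1 establishes how the problem scales with $n$, but we do not propose it for use on networks of moderate size.

## VIII. Conclusion

On random regular graphs, under Assumptions 1 and 2 and when neither cascade dies out early, interaction decides whether the final snapshot localizes a source. Without interaction, a useful confidence set needs order $n$ nodes. With any interaction, a bounded set suffices for the slower source, and for both sources when $p_A=p_B$. This set can be computed with $O(n\log n)$ operations.

## Appendix A: List of Symbols

- $D=d-1$, $\ \mu_I=Dp_I$, $\ \mu=\mu_A$, and $\sqrt D<\rho<\nu<\mu$.
- $\mathbf N$: nonbacktracking operator.
- $T^I_x$, $\widehat T^I_x$: true and solitary infection times.
- $\mathcal X_s$: nodes that the interaction may have affected by time $s$.
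- $k$: a time at which $B$ infects order $n$ nodes.
- $f$, $f_\emptyset$: frequencies at closed half-edges (Section III-B).
- $w$, $R$, $Q$: probe probability, its average, and the polynomial that selects one time.
- $J,\eta,\ell,r$: see (2).
- $\tau$, $t=\tau-r$: time of the slice and depth of the message passing.
- $\Phi_S,\widehat\Phi_S,\overline\Phi_S,\chi$: see Section IV-C.
- $\xi$, $H$: the time slice (3) and its centered path sum.

## Appendix B: Proofs of Claims 1 and 2

### A. Proof of Claim 1

a) By Friedman's theorem [18], whp every adjacency eigenvalue $\lambda$ other than the top one satisfies $|\lambda|\le2\sqrt D+o(1)$.

By [19, Prop. 3.1], the restriction of $\mathbf N$ to mean-zero functions is unitarily similar to a block-diagonal matrix. Each block is either $\pm1$ or an upper-triangular $2\times2$ matrix. The diagonal entries of the latter solve $\zeta^2-\lambda\zeta+D=0$, and its off-diagonal entry has modulus at most $2D$. Thus $|\zeta|\le\sqrt D+o(1)$, and taking powers of the blocks proves a).

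b) Let $j=\lfloor C_0v/\log(n/v)\rfloor+1$. If $v$ nodes span $v+j$ edges, choose one half-edge from each of these edges. Each is paired inside the set with conditional probability at most $2v/n$, and $2v/n\le(v/n)^{1/2}$. So the probability that such a set exists is at most
$$\binom nv2^{dv}(2v/n)^{v+j}\le\big(\mathrm e\,2^{d+1}\mathrm e^{-C_0/4}\big)^v(v/n)^{1/4}.$$
For large $C_0$, the sum over $v$ is $O(n^{-1/4})$.

c) Exposing a ball of radius $j$ uses at most $CD^j$ pairings. Each closes a cycle with probability at most $CD^j/n$. ∎

### B. Proof of Claim 2

a) We use induction on $s$. If $x\notin\mathcal X_s$, then $x$ and its neighbors lie outside $\mathcal X_{s-1}$, so their states agree with the solitary ones up to time $s-1$. Also, $(x,s-1)$ is not a meeting. Any attempt on $x$ at time $s-1$ therefore uses the threshold $p_I$, and the states of $x$ agree at time $s$.

Given $G$, the solitary cascades are independent. Counting nonbacktracking paths from a uniform source gives $\mathbb P(\widehat T^I_x\le j\mid G)\le C\mu_I^j/n$. Since $\mu_A\mu_B>D$,
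$$\mathbb E|\mathcal X_s|\le C\sum_{j<s}\frac{(\mu_A\mu_B)^j}{n}D^{s-j}\le\frac{C(\mu_A\mu_B)^s}n .$$

b) Explore the solitary cascade in breadth-first order. At step $j$, pair all unpaired half-edges at the nodes of generation $j$, and read the outgoing $I$-labels of these nodes. Every non-parent half-edge with label at most $p_I$ produces a child. If it does not infect a new node, give that child an independent artificial Galton–Watson subtree. The result is the stated Galton–Watson tree.

Call a pairing a collision if it reaches a node seen earlier. Its probability is at most the fraction of nodes seen. So the expected number of collisions at step $j$ is at most
$$\frac Cn\,\mathbb E\Big[Z^I_j\sum_{i\le j}Z^I_i\Big]\le \frac{C\mu_I^{2j}}n.$$

A generation-$s$ particle is a regular node unless its ancestral line contains an endpoint of a collision at some step $j<s$. Such an endpoint belongs to generation $j$ or later. In conditional expectation, it has at most $C\mu_I^{s-j}$ descendants in generation $s$. Summing over $j$ proves b).

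c) By a), whp $\mathcal X_s$ is empty for $s=\lfloor\sqrt{\log n}\rfloor$. So on $\mathcal S$, both Galton–Watson trees survive forever, except with probability $o(1)$. On survival, $Z^I_s/\mu_I^s$ has a positive limit almost surely [23]. This gives the first assertion.

Let $k=\lfloor\log_{\mu_B}(\delta n)\rfloor$. By a) and b), the expected number of generation-$k$ particles of $B$ that are not clean is at most $C\delta\mu_B^k$. For small $\delta$, Markov's inequality shows that typically at least $cn$ nodes are clean.

Now condition on $G$, the sources, and the labels $U^I_e$ whose tails have $\widehat T^I<k$. This determines the clean nodes at time $k$. At such a node, no $A$-label on its edges has been read, and neither has any $B$-label on its non-parent edges. With probability at least $(1-\bar p)^{4d}$, all these labels exceed $\bar p$. The node then ends in $\{B\}$, has $T^B=k$, and has a closed edge.

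These events are independent for non-adjacent nodes, so Chebyshev's inequality gives $f(k)\ge c$. Likewise, whp at least $cn$ non-source nodes have all their edges closed. This gives the remaining assertions. ∎

## Appendix C: Proof of Claim 4

Write $p=p_A=p_B$. In the exclusive case, a node $x$ acquires all its processes at a single time $T_x$.

If $s$ is steep, then typically at least $c\eta n$ nodes acquire $B$ within two steps of $s$. Since $T^B\ge\widehat T^B$, the expected number of nodes that acquire $B$ before time $k-L'$ is at most $C\mu^{-L'}n$. It remains to show that few nodes are infected long after time $k$.

By Claim 2c), typically at least $cn$ directed edges lead from a node with $T=k$ to a node with $T\ge k$. We work on this event, which depends only on $G$ and the infection times.

Without changing the law of the process, let every node use the first label of each outgoing edge for its attempt. It uses the second label only for a second process. Call a directed edge *open* if its first label is at most $p$. Then $T_y\le T_x+1$ for every open edge $(x,y)$.

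Call $x$ *delayed* if $T_x>k+j$ although a simple open path of length $j$ ends at $x$. Condition on the edges and outgoing labels of the nodes infected before time $k$. Search backward from $x$ along open edges, through nodes with $T>k$, pairing one half-edge at a time.

At each step, with probability at least $c$, the search finds an open edge from a node with $T=k$. If this happens within $j$ steps, then $T_x\le k+j$. If $x$ is delayed, all nodes of its open path have $T>k$, so the search lasts at least $j$ steps. Hence $x$ is delayed with probability at most $(1-c)^j$.

Let $u<1$ be the smallest nonnegative solution of $u=1-p+pu^D$. In the regular tree, the probability that no open path of length $j$ ends with a given edge is at most $u$. By the inequality of arithmetic and geometric means,
$$\frac1p=1+u+\dots+u^{D-1}\ge Du^{(D-1)/2},\qquad\text{so}\qquad Du^{D-1}\le\frac1{Dp^2}<1 .$$

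Suppose $k+j+m<T_x<\infty$. The last $m+1$ nodes of an infection path to $x$ all have $T>k+j$. Suppose also that the ball of radius $m+j$ around $x$ is a tree, and that no delayed node is within distance $m$ of $x$. Then none of the $m-1$ interior nodes of this path receives an open path of length $j$ through any of its $D-1$ side edges.

For a fixed path, these events are independent. So the expected fraction of nodes with $k+j+m<T_x<\infty$ is at most
$$d\,(Du^{D-1})^{m-1}+d^{m+1}(1-c)^j+o(1).$$
Take $m$ large, then $j$ large, and apply Markov's inequality. ∎

## Appendix D: Proof of Proposition 3

Process the depths $i=1,\dots,t$ in order. Among the surviving depth-$i$ particles that end at the same node, keep one. Delete the others together with their descendants. Let $b_i$ be the number of depth-$i$ particles deleted at step $i$. By the hypothesis on the roots, $b_i=0$ for $i\le r_0$.

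For a small constant $c_2$, put
$$j_i=\big\lfloor c_2\sqrt{\log(1/\sigma)+t-i}\big\rfloor,\qquad j=\min(i,j_i).$$
We claim that
$$b_i\le2mC_3\Lambda_{i-j}\mu^{i-j}.\tag{8}$$

Suppose not. Take the at most $2b_i$ particles that share an end node at step $i$, together with their ancestors back to depth $i-j$. They form a forest. By balance and the failure of (8), it has fewer than $b_i/2$ components.

Identify the depth-$i$ particles that share a node. This removes $b_i$ vertices. The resulting graph $F$ has at most $2b_i(j+1)$ vertices, and its edges outnumber its vertices by more than $b_i/2$.

Map each vertex of $F$ to its node in $G$. Each node has at most one preimage per depth, hence at most $j+1$ in total. Distinct neighbors of a vertex have distinct images. At depths less than $i$, this holds because the paths are nonbacktracking. At depth $i$, it holds because the surviving parents end at distinct nodes.

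Repeatedly remove the vertices of degree at most one from $F$. This does not decrease the excess of edges over vertices. So more than $b_i/d$ of the remaining vertices have degree at least three.

The image in $G$ of the remaining graph has minimum degree at least two, and at least $b_i/(d(j+1))$ nodes of degree at least three. If it has $v$ nodes, its excess is therefore at least
$$\frac{b_i}{2d(j+1)}\ge\frac{v}{4d(j+1)^2}.$$

On the other hand, balance gives
$$v\le Cm\Lambda_i\mu^i\le\sqrt\sigma\,\mu^{(i-t)/2}\,n$$
when $\sigma$ is small. Claim 1b) then yields
$$4dC_0(j+1)^2\ge\log(n/v)\ge\tfrac12\log(1/\sigma)+\tfrac12(t-i)\log\mu .$$
This is false if $c_2$ and then $\sigma$ are small enough, which proves (8).

Each deleted particle at depth $i$ has at most $2\Lambda_i\mu^{t-i}$ leaves. By (8), the total number of deleted leaves is at most
$$4C_3\Lambda^2m\mu^t\Big[\sum_{i>r_0}(1+i)^2\mu^{-i}+\sum_{i\le t}(1+t-i+j_i)^4\mu^{-j_i}\Big].$$
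The first sum covers the depths with $j=i$, and tends to zero as $r_0\to\infty$. The second covers the remaining depths. It tends to zero as $\sigma\to0$, uniformly in $t$.

Choose $r_0$ and $\sigma$ so that at most $mc_0\mu^t/4$ leaves are deleted. At least $mc_0\mu^t/4$ leaves then survive, and they end at distinct nodes. ∎
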